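# Almost self-proximal distances can be a cube root away from Bregman

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez, Correa and Maréchal showed that a regular self-proximal distance is a Bregman distance. We ask how much of this survives an additive error $\varepsilon$ in the self-proximal inequality, when the distance is normalized on a ball and the constants may not depend on the dimension. We construct smooth examples that differ from every Bregman distance by at least a multiple of $\varepsilon^{1/3}$. Up to logarithmic factors, this is the worst case over all norms, and the exact exponent for the balls of $\ell_q^n$ is $1/2$ if $1<q\le2$, is $1/q$ if $2\le q\le3$, and is $1/3$ if $q=1$ or $q\ge3$.

## 1 Introduction

Let $C\subset\mathbb R^n$ be open and convex, and let $f$ be a closed proper convex function. To solve

$$\min\{f(x)\mid x\in\overline C\},\tag{1}$$

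the *Interior Proximal Algorithm* uses steps $\lambda_k>0$ and a proximal distance $d$, and computes

$$x^{k+1}\in\operatorname{Argmin}\{\lambda_kf(x)+d(x,x^k)\mid x\in\overline C\}.\tag{2}$$

Auslender and Teboulle [2] call $d$ *self-proximal* when the inequality

$$\forall a,b,c\in C,\quad\langle c-b,\nabla_1d(b,a)\rangle\le d(c,a)-d(c,b)+\varepsilon\tag{3}$$

holds with $\varepsilon=0$. Bregman distances have this property. Alvarez, Correa and Maréchal [1, Corollary 3.1] proved the converse under differentiability assumptions.

The analysis of (2) does not need $\varepsilon=0$. With a constant step $\lambda$, summing (3) gives $f(x^k)-f(c)\le d(c,x^0)/(k\lambda)+\varepsilon/\lambda$. One may therefore hope to strengthen the theorem of [1] to an estimate: if (3) holds with a small $\varepsilon$, then $d$ is close to a Bregman distance. Since non-Euclidean distances are often chosen for their behaviour in high dimension, we look for constants independent of $n$.

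A one-dimensional example suggests an error of order $\sqrt\varepsilon$, as does the Brøndsted–Rockafellar theorem [5]. Our main construction shows that this is false. For normalized distances on the balls of $\ell_q^n$, the worst error over all $n$ is at least a multiple of $\varepsilon^{\alpha(q)}$, where

$$\alpha(q)=\begin{cases}1/2&\text{if }1<q\le2,\\ 1/q&\text{if }2\le q\le3,\\ 1/3&\text{if }q=1\text{ or }3\le q\le\infty.\end{cases}$$

We also prove upper bounds with the same exponents. They contain logarithmic factors, and we do not know whether these are needed.

Exact characterizations close to that of [1] appear in statistics [4, 9, 14], and Lemma 4.1 below quantifies an argument of the kind used by Savage [14]. We know of no published quantitative version of [1]. The classical analogue is the Hyers–Ulam theorem on approximately convex functions [10], which has no dimension-free form [6]. Our use of dyadic trees and of martingale increments comes from the theory of uniformly convex spaces [12] and of differences of convex functions [7, 11].

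Section 2 gives the definitions and states the main theorem. Section 3 contains the construction, and Section 4 proves that its exponents are optimal.

## 2 Almost self-proximal distances

We write $A\lesssim A'$ when $A\le KA'$, and $O(A')$ for a quantity of size at most $KA'$. Unless stated otherwise, $K$ is an absolute constant.

**Definition 2.1** [2] *A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a **proximal distance** on $C$ if, for every $y\in C$, the function $d(\cdot,y)$ is lsc, convex, level bounded, $C^1$ on $C$ and zero at $y$, with $\operatorname{dom}d(\cdot,y)\subset\overline C$ and $\operatorname{dom}\partial d(\cdot,y)\subset C$.*

For a differentiable function $h$, set $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. When $h$ is convex, this is the **Bregman distance** with kernel $h$. Whether or not $h$ is convex, the three point identity [8] holds:

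$$D_h(c,a)-D_h(c,b)-\langle c-b,\nabla_1D_h(b,a)\rangle=D_h(b,a).\tag{4}$$

**Definition 2.2** *Let $B$ be the closed unit ball of a norm on $\mathbb R^n$, and let $C=\operatorname{int}(4B)$. We denote by $\mathcal S(B,\varepsilon)$ the set of proximal distances on $C$ that satisfy (3) and are at most $1$ on $3B\times3B$. We put*

$$\operatorname{dist}(d)=\inf_h\ \sup_{B\times B}|d-D_h|,$$

*where $h$ runs over the convex $C^1$ functions on $C$.*

These notions are invariant under linear changes of variables. Requiring $h$ to be strictly convex does not change the infimum. Let $B_q^n$ be the unit ball of $\ell_q^n$.

**Theorem 2.1** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for $1\le q\le\infty$ and $0<\varepsilon\le\varepsilon_0$,*

$$c_0\,\varepsilon^{\alpha(q)}\le\sup_{n\ge1}\ \sup_{d\in\mathcal S(B_q^n,\varepsilon)}\operatorname{dist}(d)\le K_q\,\varepsilon^{\alpha(q)}\log^2(1/\varepsilon),$$

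*where $K_q$ depends only on $q$. The lower bound is given by distances that are $C^\infty$ on $C\times C$.*

**Remark 2.1** The examples have dimension $1$ for $1<q\le2$, dimension $O(\varepsilon^{-2})$ for $q>2$, and dimension $2^{O(\varepsilon^{-2})}$ for $q=1$.

The boundary conditions in Definition 2.1 can be added at the end of a construction.

**Lemma 2.1** *Let $d_0$ be $C^\infty$ on $\mathbb R^n\times\mathbb R^n$ and satisfy (3) on $C=\operatorname{int}(4B)$. Suppose that $d_0(\cdot,y)$ is convex, nonnegative and zero at $y$ for each $y\in C$, and that $d_0\le K$ on $3B\times3B$, with $K\ge1$. Then some $d\in\mathcal S(B,\varepsilon)$ is $C^\infty$ on $C\times C$ and satisfies $\operatorname{dist}(d)\ge\operatorname{dist}(d_0)/(4K)$.*

**Proof.** Let $\psi$ be the conjugate of $y\mapsto\log\int_Ce^{\langle y,x\rangle}dx$. It is $C^\infty$ on $C$, and $\operatorname{dom}\partial\psi=C$. By (4), $d=d_0/(2K)+tD_\psi$ has the required properties for small $t>0$. □

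**Example 2.1** Let $B=[-1,1]$ and $d_0(x,y)=\frac12(1+\delta y)(x-y)^2$, with $0<\delta\le1/8$. For $a,b,c\in(-4,4)$,

$$d_0(c,a)-d_0(c,b)-(c-b)\nabla_1d_0(b,a)\ge\tfrac14(b-a)^2-32\delta|b-a|\ge-1024\delta^2.$$

The second difference $d_0(1,y)+d_0(-1,y)-2d_0(0,y)$ equals $1+\delta y$, whereas for a Bregman distance it does not depend on $y$. Hence $\operatorname{dist}(d_0)\ge\delta/4$. With Lemma 2.1, this proves the lower bound of Theorem 2.1 for $1<q\le2$.

## 3 Distances far from Bregman

In this section, points are written $(p,z)\in\mathbb R^N\times\mathbb R$. We use the normalized norms $\|p\|_q=(N^{-1}\sum_i|p_i|^q)^{1/q}$, which increase with $q$, and we write $|p|=\|p\|_2$. Gradients and Hessians in $p$ refer to the inner product of $|\cdot|$. This does not affect (3), whose left side is a directional derivative. The exponent conjugate to $q$ is $q'$.

**Theorem 3.1** *Let $2\le q\le3$, and let $\kappa>0$ be smaller than a suitable absolute constant. Set $\nu=\kappa^q$, $N=\lceil\nu^{-2}\rceil$ and $Q=\{(p,z)\mid\|p\|_q\le8,\ |z|\le8\}$. There is a $C^\infty$ function $d_0$ on $\mathbb R^{N+1}\times\mathbb R^{N+1}$ with the following properties:*

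1. *Each $d_0(\cdot,y)$ is convex, nonnegative and zero at $y$, and $d_0\lesssim1$ on $Q\times Q$.*
2. *Inequality (3) holds on $Q$ with an error $\varepsilon\lesssim\nu$.*
3. *If $h$ is convex and $C^1$ near the cube $Z=[-1,1]^{N+1}$, then $\sup_{Z\times Z}|d_0-D_h|\gtrsim\kappa$.*

**Remark 3.1** A convex function with a crease along a surface $z=\gamma(p)$ must curve enough to compensate for the bending of that surface. We place a tiny bump of $\gamma$ at each point of $\mathbb Z^N$, and take a kernel whose curvature falls short by about $\kappa$ along the lattice lines. The deficits add up over the $N$ coordinates, so no convex kernel is close to it. However, each function $d_0(\cdot,y)$ can be repaired separately, at a cost of order $\kappa^q+\kappa^3$ in (3). These two terms explain the change of exponent at $q=3$.

**Proof of Theorem 3.1.** *Step 1: a nonconvex kernel.* Choose an even $C^\infty$ function $\beta$, supported in $(-\frac12,\frac12)$, with

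$$|\beta''|\le1-\nu,\qquad\int|\beta''|\ge1-2\nu.$$

For instance, mollify the compactly supported $C^1$ function whose second derivative is $-(1-\nu)$ for $|t|<l$, is $1-\nu$ for $l<|t|<2l$, and is zero elsewhere, with $l$ slightly below $1/4$. Put

$$\gamma(p)=\frac1N\sum_{w\in\mathbb Z^N}\beta\big(\sqrt N\,|p-w|\big).$$

The terms are smooth and have disjoint supports. The Hessian of each term has eigenvalues $\beta''(t)$ and $\beta'(t)/t$, where $t=\sqrt N|p-w|$. Therefore

$$|\gamma|\le\nu^2,\qquad|\nabla\gamma|\le\nu,\qquad\|\nabla^2\gamma\|\le1-\nu.\tag{5}$$

Fix, independently of $\kappa$, an even $C^\infty$ function $\omega$ with $\omega(0)=0$. We require $\omega''$ to be $1$-periodic, not identically zero, with values in $[0,1]$, and zero within distance $1/4$ of $\mathbb Z$. Then $\omega(1)>0$. Define

$$W(p)=\frac1N\sum_i\omega(p_i),\qquad h_0(p,z)=\tfrac12|p|^2-\kappa W(p)+k(z-\gamma(p)),$$

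where $k(t)=\sqrt{t^2+\delta^2}$. The number $\delta>0$ is chosen in Step 5, and no earlier estimate depends on it.

*Step 2: the correction.* Fix a smooth function $\xi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $a,p\in\mathbb R^N$, set

$$t=|p-a|,\qquad\Delta=D_W(p,a),\qquad\phi=\frac1N\sum_i\sin^4(\pi p_i),\qquad\Psi_a(p)=\Delta\,\xi\Big(\frac{\phi}{\Delta+\nu}\Big).$$

Here $\nabla$ denotes differentiation in $p$. We claim that

$$\begin{gathered}0\le\Psi_a\le t^2,\qquad|\nabla\Psi_a|\lesssim t+\sqrt\nu,\qquad\|\nabla^2\Psi_a\|\lesssim1,\qquad|\nabla_a\Psi_a|\lesssim t,\\ \|\nabla\Psi_a\|_{q'}\lesssim(t^2+\nu)^{1/q'}.\end{gathered}\tag{6}$$

Since $0\preceq\nabla^2W\preceq I$, we have $0\le\Delta\le t^2/2$, $|\nabla\Delta|^2\le2\Delta$ and $|\nabla_a\Delta|\le t$. Also $|\nabla\phi|^2\lesssim\phi$ and $\|\nabla^2\phi\|\lesssim1$. As a function of $(\Delta,\phi)$, the expression $\Psi_a$ has bounded first derivatives and second derivatives $O(1/(\Delta+\nu))$. They all vanish unless $\phi\le2(\Delta+\nu)$. The chain rule gives the first line of (6).

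For the second line, note that $3/2\le q'\le2$. As $3q'\ge4$, we have $\|\nabla\phi\|_{q'}^{q'}\lesssim\phi$. Moreover,

$$|\omega'(p_i)-\omega'(a_i)|^{q'}\lesssim\sin^4(\pi p_i)+|p_i-a_i|^2.$$

Indeed, if $p_i$ is within $1/8$ of $\mathbb Z$, the left side vanishes unless $|p_i-a_i|\ge1/8$. Otherwise $\sin^4(\pi p_i)\gtrsim1$, and the left side is at most $1+|p_i-a_i|^2$. Thus $\|\nabla\Delta\|_{q'}^{q'}\lesssim\phi+t^2$. Since $\phi\le t^2+2\nu$ wherever $\nabla\Psi_a\ne0$, the claim follows.

For $R\ge\sqrt\nu$, put $e_a(p)=\kappa\,\xi(t^2/(4R^2))\,\Psi_a(p)$. By (6),

$$\begin{gathered}0\le e_a\lesssim\kappa R^2,\qquad\|\nabla^2e_a\|\le K_0\kappa,\qquad|\nabla_ae_a|\lesssim\kappa R,\\ \|\nabla e_a\|_{q'}\lesssim\kappa(t^2+\nu)^{1/q'}+\kappa t^2/R,\end{gathered}\tag{7}$$

where $K_0$ is absolute, and in particular independent of $R$. We now choose

$$\mu=(1+K_0)\kappa,\qquad R^2=512\mu,\qquad\chi_a(p)=\xi(t^2/R^2).$$

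For $x=(p,z)$ and $y=(a,z')$, define

$$j_a(x)=\mu\big[k(z-\chi_a(p)\gamma(p))-k(z-\gamma(p))\big],$$

$$d_0(x,y)=D_{h_0}(x,y)+e_a(p)+j_a(x).$$

The function $j_a$ vanishes for $t\le R$. With (5), this gives

$$|j_a|\le\nu,\qquad|\nabla j_a|\lesssim\nu,\qquad|\partial_zj_a|\le2\mu t^2/R^2=t^2/256.\tag{8}$$

*Step 3: convexity.* The function $k$ is a supremum of affine functions with slopes in $[-1,1]$. So $d_0(\cdot,y)$ is convex provided that, for all $s,s'\in[-1,1]$, the function

$$p\mapsto\tfrac12|p|^2-\kappa W+e_a-(1-\mu)s\gamma-\mu s'\chi_a\gamma$$

is convex. We bound the least eigenvalue of its Hessian in three cases, which cover $\mathbb R^N$.

- If $p\notin\operatorname{supp}\gamma$, it is at least $1-\kappa-K_0\kappa=1-\mu\ge0$.
- If $t>\sqrt2R$, then $\chi_a=0$ near $p$, and it is at least $1-\mu-(1-\mu)=0$.
- If $p\in\operatorname{supp}\gamma$ and $t<2R$, then $\phi\le\pi^4/(16N)<\nu$. Hence $e_a=\kappa D_W(\cdot,a)$ near $p$, and $e_a-\kappa W$ is affine there. By (5), $\|\nabla^2(\chi_a\gamma)\|\le1-\nu+O(\nu/R)$. The least eigenvalue is thus at least $\nu-O(\nu\mu/R)$, which is positive for small $\kappa$.

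Both $d_0(\cdot,y)$ and its gradient vanish at $y$, so $d_0\ge0$. The gradient of $h_0$ is $O(1)$ on $Q$. With (7) and (8), this proves item 1.

*Step 4: the self-proximal inequality.* Take points $x_a,x_b,x_c\in Q$ with first components $a,b,c$, and let $t=|b-a|\le16$. Write $r_a=e_a+j_a$. By (4), the quantity to be bounded below is

$$D_{h_0}(x_b,x_a)+\big[r_a(x_c)-r_b(x_c)\big]-r_a'(x_b)(x_c-x_b),\tag{9}$$

where $r_a'$ is the full differential. Convexity of $k$ and (5) give

$$D_{h_0}(x_b,x_a)\ge\tfrac12(1-\kappa)t^2-|D_\gamma(b,a)|\ge\tfrac14t^2-O(\nu).$$

By (7) and (8),

$$|r_a(x_c)-r_b(x_c)|\le O(\kappa Rt)+2\nu\le\tfrac1{16}t^2+O(\kappa^3+\nu).$$

In the last term of (9), the variable $z$ contributes at most $t^2/16$. As $\|c-b\|_q\le16$, the inequalities of Hölder and Young bound the contribution of $p$ by

$$O\big(\kappa(t^2+\nu)^{1/q'}+\kappa t^2/R+\nu\big)\le\tfrac1{16}t^2+O(\kappa^q).$$

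Since $\kappa^3\le\kappa^q=\nu$, the expression (9) is at least $-O(\nu)$. This proves item 2.

*Step 5: no convex kernel is close.* For a word $w\in\{-1,1\}^i$ with $0\le i\le N$, let $p_w=(w,0,\dots,0)$. If $i<N$, then $p_w$ is the midpoint of its two children $p_{w-}$ and $p_{w+}$. Divide the segment between the children into $2m$ equal parts, and let $\gamma_{-m},\dots,\gamma_m$ be the values of $\gamma$ at the division points.

Along this segment, $N\gamma$ is the $1$-periodic extension $\tilde\beta$ of $\beta$, whatever $w$ is. As $m\to\infty$,

$$N\sum_{|l|<m}(m-|l|)\,|\gamma_{l+1}+\gamma_{l-1}-2\gamma_l|\longrightarrow\int_{-1}^1(1-|t|)\,|\tilde\beta''(t)|\,dt=\int|\beta''|.$$

Fix $m$ so that the left side is at least $1-3\nu$, and set $\delta=\nu/(2Nm^2)$. This completes the definition of $d_0$.

Suppose that $h$ is convex and $|d_0-D_h|\le\eta\le1/2$ on $Z\times Z$. Evaluate $d_0(\cdot,y)-D_h(\cdot,y)$ at the two points $(p_\emptyset,\pm1)$ and subtract. By (8), after adding a multiple of $z$ to $h$, we have $|\partial_zh-\partial_zh_0|\le\eta+\nu$ on $Z$. Set $F(p)=h(p,\gamma(p))$. Integration in $z$ gives

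$$h(p,z)\ge F(p)+(1-\eta-\nu)\,|z-\gamma(p)|-\delta.$$

Let $F_l$ be the values of $F$ at the division points. Apply the convexity of $h$ to the points of the graph of $\gamma$ with indices $l\pm1$. We obtain

$$F_{l+1}+F_{l-1}-2F_l\ge(1-\eta-\nu)\,|\gamma_{l+1}+\gamma_{l-1}-2\gamma_l|-2\delta.$$

Summing with weights $m-|l|$ yields

$$F(p_{w+})+F(p_{w-})-2F(p_w)\ge(1-\eta-5\nu)/N.$$

We average over the words of each length and add over the $N$ lengths:

$$2^{-N}\sum_{w\in\{-1,1\}^N}F(p_w)-F(p_\emptyset)\ge\tfrac12(1-\eta-5\nu).\tag{10}$$

On the other hand, fix $y\in Z$. By (7) and (8), $h-h_0$ is within $\eta+O(\kappa^2)$ of an affine function on $Z$. That affine function contributes nothing to the left side of (10), because $\gamma$ has the same value at all the $p_w$. The left side is therefore at most $\frac12-\kappa\omega(1)+2\eta+O(\kappa^2)$. Hence $\frac52\eta\ge\kappa\omega(1)-O(\kappa^2)$, which proves item 3. □

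**Proof of the lower bound in Theorem 2.1.** Let $q>2$. Apply Theorem 3.1 with the exponent $\min(q,3)$, taking $\nu$ to be a small multiple of $\varepsilon$. Let $B$ be the ball of radius $2$ for the norm $(\|p\|_q^q+|z|^q)^{1/q}$, with the usual meaning for $q=\infty$. It is linearly isomorphic to $B_q^{N+1}$, and $Z\subset B\subset4B\subset Q$. Lemma 2.1 gives the result.

For $q=1$, use the exponent $3$. Let $\pi:\mathbb R^{2^N}\to\mathbb R^N$ be the linear map sending the basis vectors to the points of $\{-1,1\}^N$. Compose $d_0$ with $(u,z)\mapsto(\pi u,z)$ in both arguments. If $B$ is the standard $\ell_1$ ball of radius $2$, this map sends $4B$ into $Q$, so items 1 and 2 carry over.

Let $u_w$ be the uniform probability vector on the full words that begin with $w$. Then $\pi u_w=p_w$, the point $u_w$ is the midpoint of $u_{w-}$ and $u_{w+}$, and $\{u_w\}\times[-1,1]\subset B$. Step 5 therefore applies with $u_w$ in place of $p_w$, and Lemma 2.1 again concludes. The remaining values of $q$ were treated in Example 2.1. □

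## 4 Approximation by Bregman distances

From now on, $B$ is the unit ball of an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. We fix $0<\varepsilon\le\varepsilon_0$ and $d\in\mathcal S(B,\varepsilon)$, and write $\Lambda=\log(1/\varepsilon)$. The notation of Section 3 is no longer in use.

**Theorem 4.1** *The following estimates hold.*

*(a) For every norm, $\operatorname{dist}(d)\lesssim(\Lambda\varepsilon)^{1/3}$.*

*(b) Let $2\le q<\infty$. Suppose that some differentiable convex function $\psi$ satisfies $\|\nabla\psi(x)\|_*\le L$ and $D_\psi(y,x)\ge\|y-x\|^q$ for all $x,y\in2B$. Then $\operatorname{dist}(d)\le K_{q,L}\,\Lambda^2\varepsilon^{1/q}$.*

*(c) If $\nabla_1d(\cdot,y)$ is $L$-Lipschitz on $3B$, from $\|\cdot\|$ to $\|\cdot\|_*$, for every $y\in3B$, then $\operatorname{dist}(d)\le K_L(\Lambda\varepsilon)^{1/2}$.*

**Remark 4.1** This gives the upper bound in Theorem 2.1. For $q=1$ and $q\ge3$, use (a). For $2\le q\le3$, use (b) with $\psi$ a multiple of $\sum_i|x_i|^q$. For $1<q<2$, use (b) with exponent $2$ and $\psi=\|\cdot\|^2/(q-1)$; the required inequality is the $2$-uniform convexity of $\ell_q$ [3].

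**Remark 4.2** Every norm satisfies the assumption of (b) with exponent $2$ and a constant depending on $n$. Thus (b) and (c) show that, in examples with an exponent below $1/2$, both the dimension and the second derivatives must be unbounded as $\varepsilon\to0$.

For $a,b\in2B$, set

$$g(b,a)=\nabla_1d(b,a),\qquad E(a,b)=\langle b-a,g(b,a)\rangle,\qquad u_{ab}=d(\cdot,a)-d(\cdot,b).$$

Convexity gives $\|g(b,a)\|_*\le1$ and $d(b,a)\le E(a,b)$. Taking $c=a$ in (3) gives $d(a,b)\le E(a,b)+\varepsilon$.

Let $J(a,b)$ be the uniform distance on $3B$ from $u_{ab}$ to the affine functions, and let $G(b,a)$ be the slope of a best approximation. The function $J$ is symmetric and satisfies the triangle inequality.

**Lemma 4.1** *For $a,b\in2B$ and $0<\theta\le1/2$,*

$$\sup_{c\in3B}|u_{ab}(c)-\langle c-b,g(b,a)\rangle|\lesssim E(a,b)+\varepsilon,\tag{11}$$

$$\|G(b,a)-g(b,a)\|_*\le d(b,a)+2J(a,b)+\varepsilon,\tag{12}$$

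$$J(a,b)\lesssim\sqrt\varepsilon,\qquad J(a,b)\lesssim\theta\,d(b,a)+\Lambda\varepsilon/\theta.\tag{13}$$

**Proof.** If an affine function $A$ is nonnegative on $3B$ and $x\in2B$, then $\|\nabla A\|_*\le A(x)$, and so $A\le6A(x)$ on $3B$. Using (3) twice, we have

$$0\le u_{ab}(c)-\langle c-b,g(b,a)\rangle+\varepsilon\le2\varepsilon-\langle c-b,g(b,a)\rangle-\langle c-a,g(a,b)\rangle.$$

The right side is affine in $c$ and equals $E(a,b)+2\varepsilon$ at $a$. This gives (11). If $A$ is the best approximation of $u_{ab}$, then $A+J(a,b)+\varepsilon-\langle\cdot-b,g(b,a)\rangle$ is nonnegative on $3B$. Evaluating it at $b$ gives (12).

For (13) we use two subdivisions $(x_i)$ of $[a,b]$, with $x_0=a$, and write $g_i=g(x_i,x_{i-1})$.

The *uniform subdivision* has $M=\lceil\varepsilon^{-1/2}\rceil$ equal steps. Let $v$ be the unit vector along $b-a$, so that $\langle v,g_i\rangle\ge0$. Summing (3) with $c=b+v$ gives $\sum_i\langle v,g_i\rangle\le1+M\varepsilon$. Hence

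$$\sum_i\big(E(x_{i-1},x_i)+\varepsilon\big)\lesssim\sqrt\varepsilon.\tag{14}$$

The *geometric subdivision* has $x_i=b+(1-\theta)^i(a-b)$ for $i\le M=\lceil\Lambda/\theta\rceil$, and $x_{M+1}=b$. For $i\le M$ we have $x_i-x_{i-1}=\frac\theta{1-\theta}(b-x_i)$, and the last step has length at most $4\varepsilon$. Summing (3) with $c=b$ gives

$$\sum_iE(x_{i-1},x_i)\lesssim\theta\,d(b,a)+\Lambda\varepsilon.\tag{15}$$

Now (13) follows from (11) and the triangle inequality for $J$. □

**Lemma 4.2** *There are maps $V:2B\to\mathbb R$ and $\sigma:2B\to\mathbb R^n$, with $\|\sigma\|_*\lesssim1$, such that for all $a,b\in2B$,*

$$\|G(b,a)-\sigma(b)+\sigma(a)\|_*\lesssim\sqrt\varepsilon,\qquad\|g(b,a)-\sigma(b)+\sigma(a)\|_*\lesssim d(b,a)+\sqrt\varepsilon,\tag{16}$$

$$d(b,a)+\langle\sigma(a),b-a\rangle\le V(b)-V(a)+2J(a,b).\tag{17}$$

**Proof.** Let $U_a$ be the convex envelope of $u_{0a}$ on $3B$. Put $V(a)=U_a(a)$ and choose $\sigma(a)\in\partial U_a(a)$. Since $|U_a|\le1$, we have $\|\sigma(a)\|_*\le2$. The function $U_a$ is within $J(0,a)$ of an affine function with slope $G(a,0)$, so $\|\sigma(a)-G(a,0)\|_*\le2J(0,a)$. Then (16) follows from $u_{0b}=u_{0a}+u_{ab}$, (12) and (13).

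If $A$ is the best approximation of $u_{ab}$, then $U_b\ge U_a+A-J(a,b)$ and $A(b)\ge d(b,a)-J(a,b)$. Evaluating at $b$ proves (17). □

We want a convex kernel whose gradient is close to $\sigma$. The obstructions are described by a duality in the spirit of Strassen [15].

For $r>0$, call **$r$-chain** an irreducible continuous-time Markov chain on a finite subset of $2B$, with jump rates $Q(x,y)$, whose jumps have length at most $r$ and whose drift

$$v(x)=\sum_yQ(x,y)(y-x)$$

has norm $1$ at every state. Its **gain** is the mean of $\langle\sigma,v\rangle$ under the invariant law.

**Lemma 4.3** *Let $r,\eta>0$. If every $r$-chain has gain at most $\eta$, then $\operatorname{dist}(d)\lesssim\eta+\sqrt\varepsilon$.*

**Proof.** We may assume $\eta\le1$. Let $S\subset2B$ be finite, with at least two points, and connected by steps of length at most $r$. Let $\mathcal P$ be the polytope of probability measures with equal marginals on the pairs $(x,y)\in S^2$ with $0<\|y-x\|\le r$. For $\pi\in\mathcal P$, put $w_\pi(x)=\sum_y\pi(x,y)(y-x)$.

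Cycles of length two show that no entry $\pi(x,y)$ and no vector $w_\pi(x)$ vanishes identically on $\mathcal P$. So they are all nonzero for a dense set of $\pi$. For such $\pi$, the rates $\pi(x,y)/\|w_\pi(x)\|$ define an $r$-chain whose invariant law is proportional to $\|w_\pi\|$. By the assumption and continuity,

$$\sum_x\langle\sigma(x),w_\pi(x)\rangle-\eta\sum_x\|w_\pi(x)\|\le0\qquad\text{for all }\pi\in\mathcal P.$$

The minimax theorem gives $\zeta:S\to\mathbb R^n$ with $\|\zeta-\sigma\|_*\le\eta$ and $\sum_x\langle\zeta(x),w_\pi(x)\rangle\le0$ for all $\pi\in\mathcal P$. By Tychonoff's theorem, there is a map $\zeta$ on all of $2B$, within $\eta$ of $\sigma$, such that

$$\sum_i\langle\zeta(x_{i-1}),x_i-x_{i-1}\rangle\le0$$

for every closed polygon with sides of length at most $r$. In particular, $\zeta$ is monotone along segments. Subdividing a long side can only increase the sum, so $\zeta$ is cyclically monotone. By Rockafellar's theorem [13, Theorem 24.8], it is a selection of the subdifferential of a convex function. As $\zeta$ is bounded, we may take this function finite on $\mathbb R^n$.

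By (16) and compactness, $\sigma$ has oscillation $O(\sqrt\varepsilon)$ on all sufficiently small balls centred in $B$. Mollification therefore gives a smooth convex $h$ with $\|\nabla h-\sigma\|_*\lesssim\eta+\sqrt\varepsilon$ on $B$.

Let $a,b\in B$, and take the uniform subdivision of $[a,b]$. By (11) and (14),

$$u_{ax_j}(c)=\sum_{i\le j}\langle c-x_i,g_i\rangle+O(\sqrt\varepsilon)\qquad(c\in3B).$$

Comparing slopes and using (16), we get $\sum_{i\le j}g_i=\nabla h(x_j)-\nabla h(a)+O(\eta+\sqrt\varepsilon)$. For $j=M$ and $c=b$, summation by parts then gives

$$d(b,a)=\frac1M\sum_{j=0}^{M-1}\langle\nabla h(x_j)-\nabla h(a),b-a\rangle+O(\eta+\sqrt\varepsilon).$$

The first term is a Riemann sum of a bounded monotone function, and equals $D_h(b,a)+O(1/M)$. □

Part (b) of the theorem also needs an approximate three point identity whose error is proportional to the size of the triangle.

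**Lemma 4.4** *There is a function $\tilde d=O(1)$ on $2B\times2B$ such that*

$$|\tilde d(b,a)-d(b,a)|\lesssim\|b-a\|\,\big(d(b,a)+\Lambda\varepsilon\big).\tag{18}$$

*Moreover, if $\{a,b,c\}\subset2B$ has diameter $R$ and $H=\max\{d(b,a),d(c,a)\}$, then*

$$\big|\tilde d(c,a)-\tilde d(b,a)-\tilde d(c,b)-\langle G(b,a),c-b\rangle\big|\lesssim R\Lambda\sqrt{\varepsilon(H+\Lambda^2\varepsilon)}.\tag{19}$$

**Proof.** Consider the continuous functions $F$ on $\mathbb R^n$ with $F[tv]=tF[v]$ for all real $t$, normed by the supremum over $B$. They include the linear forms. For $a\in2B$, define such a function by

$$s_0(a)[v]=\tfrac12\big(d(-v,a)-d(v,a)\big)\qquad(\|v\|=1).$$

Then $\|s_0(b)-s_0(a)-G(b,a)\|\le J(a,b)$. By (11), $\limsup_{b\to a}\|s_0(b)-s_0(a)\|\lesssim\varepsilon$. A partition of unity thus gives a continuous map $s$ on $2B$ within $O(\varepsilon)$ of $s_0$. With (12), we have

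$$\begin{aligned}\|s(b)-s(a)-G(b,a)\|&\lesssim J(a,b)+\varepsilon,\\ \|s(b)-s(a)-g(b,a)\|&\lesssim d(b,a)+J(a,b)+\varepsilon.\end{aligned}\tag{20}$$

Define

$$\tilde d(b,a)=\int_0^1\big(s(a+t(b-a))-s(a)\big)[b-a]\,dt.$$

Since $d(\cdot,a)\le d(b,a)$ on $[a,b]$, (18) follows from (20) and (13).

To prove (19), put $\theta=\frac12\sqrt{\varepsilon/(H+\varepsilon)}$, which lies in $[\varepsilon,1/2]$. Let $P$ be the span of $b-a$ and $c-a$. Choose an Auerbach basis of $P$, that is, a basis of unit vectors whose coordinate forms have norm one. Let $\Pi F$ be the linear form on $P$ that agrees with $F$ on this basis. The map $\Pi$ is linear, has norm at most $2$, and sends each linear form to its restriction.

Set $\Omega(x)=\Pi(s(x)-s(a))$. On the triangle with vertices $a,b,c$ we have $d(\cdot,a)\le H$. By (20) and (13), the left side of (19) is at most

$$\Big|\oint\Omega\Big|+O\big(R(\theta H+\Lambda\varepsilon/\theta)\big),\tag{21}$$

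where the integral is taken around the triangle.

Parametrize the triangle by $X(u,t)=a+u(b-a)+ut(c-b)$, with $u,t\in[0,1]$. Divide both parameter intervals by the geometric subdivisions from $1/2$ to $0$ and from $1/2$ to $1$. This produces $O(\Lambda/\theta)$ straight grid lines, cut into edges of length at most $R\theta$. Orient each edge away from the midpoint of its grid line.

If a grid line has endpoints $y,y'$ and midpoint $x$, adding two instances of (3) gives $d(y,x)+d(y',x)\le2H+2\varepsilon$. By (15), the sum of $E$ over the edges of that line is $O(\theta H+\Lambda\varepsilon)$.

Consider one cell of the grid, and let $e$ be $\varepsilon$ plus the sum of $E$ over its four edges. Between adjacent vertices, $d$ is at most $e$ in both orders. If $x$ lies on the edge from $y$ to $y'$, convexity gives $E(y,x)\le E(y,y')$. Hence $J\lesssim e$ between any two boundary points of the cell.

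The cell is a trapezoid, possibly degenerate. Label its vertices so that $o$ and $o_3$ are opposite and $o_3-o_2=\lambda(o_1-o)$, with $0\le\lambda\le1$. Since $u_{oo_2}$ is within $O(e)$ of an affine function,

$$u_{oo_2}(o_3)=u_{oo_2}(o_2)+\lambda\big(u_{oo_2}(o_1)-u_{oo_2}(o)\big)+O(e)\lesssim e.$$

Thus $d(o_3,o)\lesssim e$, and by convexity $d(\cdot,o)\lesssim e$ on the whole cell. By (20), on the boundary of the cell $\Omega$ is within $O(e)$ of the exact form $\Omega(o)+g(\cdot,o)$. Its circulation around the cell is therefore at most $O(e)$ times the perimeter. Summing over the cells,

$$\Big|\oint\Omega\Big|\lesssim R\theta\cdot\frac\Lambda\theta\,(\theta H+\Lambda\varepsilon)+\varepsilon R\,\frac\Lambda\theta.$$

With (21) and the choice of $\theta$, this gives (19). □

**Proof of Theorem 4.1.** By Lemma 4.3, it suffices to bound the gain $\Gamma$ of an $r$-chain $(X_t)$, for an $r$ of our choice. We may assume $\Gamma\ge0$. In parts (b) and (c), constants may depend on the parameters in the statement.

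If $Y,Y'$ have the same finitely supported law on $2B$, then (17) and (13) give

$$\mathbb E\big[d(Y',Y)+\langle\sigma(Y),Y'-Y\rangle\big]\lesssim\theta\,\mathbb E\,d(Y',Y)+\Lambda\varepsilon/\theta.\tag{22}$$

Taking for $\theta$ a small absolute constant, we obtain

$$\tfrac12\mathbb E\,d(Y',Y)+\mathbb E\langle\sigma(Y),Y'-Y\rangle\lesssim\Lambda\varepsilon.\tag{23}$$

Fix $\rho\ge\Lambda\varepsilon$. Let $T$ be the minimum of $\rho$ and the first time at which $\|X_t-X_0\|\ge r$. Let $(Y_m)$ be a stationary Markov chain for the transition $X_0\mapsto X_T$. We realize it with $Y_0=X_0$ and $Y_1=X_T$, and put $\tau=\mathbb ET$. Since the drift has norm $1$, Dynkin's formula and (23) give

$$\big\|\mathbb E[Y_m-Y_0\mid Y_0]\big\|\le m\rho,\qquad\mathbb E\,d(Y_m,Y_0)\lesssim m\rho.\tag{24}$$

As $X_0$ and $X_T$ have the same law, Dynkin's formula also shows that the mean occupation measure on $[0,T]$ is invariant for $(X_t)$. By irreducibility,

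$$\mathbb E\int_0^T\langle\sigma(X_t),v(X_t)\rangle\,dt=\Gamma\tau.$$

By convexity, the generator applied to $d(\cdot,Y_0)$ is at least $\langle g(\cdot,Y_0),v\rangle$, which is at least $-1$. Hence $\mathbb E\,d(X_{t\wedge T},Y_0)\le\mathbb E\,d(Y_1,Y_0)+\rho\lesssim\rho$ for every $t$. Using (16), we conclude that

$$\begin{aligned}\mathbb E\big[d(Y_1,Y_0)+\langle\sigma(Y_0),Y_1-Y_0\rangle\big]&\ge\mathbb E\int_0^T\langle g(X_t,Y_0)+\sigma(Y_0),v(X_t)\rangle\,dt\\ &\ge\Gamma\tau-O\big(\rho(\rho+\sqrt\varepsilon)\big).\end{aligned}\tag{25}$$

*(a)* Take $r=5$, so that $T=\tau=\rho$. Combining (22), (24) and (25) gives

$$\Gamma\lesssim\theta+\frac{\Lambda\varepsilon}{\theta\rho}+\rho+\sqrt\varepsilon.$$

Choose $\theta=\rho=(\Lambda\varepsilon)^{1/3}$.

*(b)* Take $\rho=\Lambda^2\varepsilon$ and $r=\rho^{1/q}$. By stationarity,

$$\mathbb E\|Y_m-Y_0\|^q\le\mathbb E\,D_\psi(Y_m,Y_0)=-\mathbb E\langle\nabla\psi(Y_0),Y_m-Y_0\rangle\le Lm\tau.\tag{26}$$

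Either $T=\rho$ or $\|Y_1-Y_0\|^q\ge\rho$. It follows that $\tau\le\rho\le(1+L)\tau$. Define

$$A_m=\frac1{m\rho}\,\mathbb E\big[\tilde d(Y_m,Y_0)+\langle\sigma(Y_0),Y_m-Y_0\rangle\big].$$

Since $\|Y_1-Y_0\|\le2r$, the estimates (18), (24) and (25) give $\Gamma\tau/\rho\le A_1+O(r)$.

Now apply (19) to $(a,b,c)=(Y_0,Y_m,Y_{2m})$. By the Markov property, (16) and (24), replacing $G(b,a)$ by $\sigma(b)-\sigma(a)$ changes the mean of the expression inside the absolute value by $O(m\rho\sqrt\varepsilon)$. As $q\ge2$, the Cauchy–Schwarz inequality, (24) and (26) bound the mean of the right side by $O(\Lambda\sqrt\varepsilon\,(m\rho)^{1/q+1/2})$. Therefore

$$|A_{2m}-A_m|\lesssim\sqrt\varepsilon+\sqrt\rho\,(m\rho)^{1/q-1/2}\lesssim r.$$

After $O(\Lambda)$ doublings we reach $m\ge\rho^{-2}$, where $|A_m|\lesssim1/(m\rho)\le\rho$. Hence $\Gamma\lesssim\Lambda r\le\Lambda^2\varepsilon^{1/q}$.

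*(c)* We may assume $L\ge1$. For $a,b\in2B$, move from $b$ by a length $\|g(b,a)\|_*/L\le1$ in a steepest descent direction of $d(\cdot,a)$. Since $d\ge0$, this gives $\|g(b,a)\|_*^2\le2L\,d(b,a)$. By (16),

$$\|\sigma(b)-\sigma(a)\|_*\lesssim\sqrt{d(b,a)}+\sqrt\varepsilon.$$

Take $r=5$ and $\rho=\sqrt{\Lambda\varepsilon}$, start $(X_t)$ from its invariant law, and put $H=\sup_{t\le\rho}\mathbb E\,d(X_t,X_0)$. For $t\le\rho$, Dynkin's formula gives

$$\mathbb E\langle\sigma(X_0),X_t-X_0\rangle\ge\Gamma t-O\big(\rho(\sqrt H+\sqrt\varepsilon)\big).$$

By (23), $\frac12\mathbb E\,d(X_t,X_0)+\Gamma t\lesssim\rho^2+\rho\sqrt H$. Taking the supremum over $t$ gives $H\lesssim\rho^2$. Taking $t=\rho$ then gives $\Gamma\lesssim\rho$. □
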